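\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Randomized Online Scheduling of Two Agents on a Single Machine:\\
The Optimal Ratio for Weights $\theta\ge 6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents share one machine, their jobs arrive over time, and preemption is not allowed. The objective is $C_{\max}^A+\theta C_{\max}^B$ for a given weight $\theta\ge1$. No deterministic online algorithm has a competitive ratio below $1+\frac{\theta}{1+\theta}$. We ask what randomized algorithms can achieve against an oblivious adversary. For every $\theta\ge1$ we prove a lower bound of $1+\gamma(\theta)$, where $\gamma(\theta)$ is the root of an explicit equation. This bound increases from $\frac{3+\sqrt5}{4}$ to $\frac{e}{e-1}$. For every $\theta\ge6$ we give an algorithm that attains it. For $1\le\theta<6$ our upper and lower bounds do not meet, but we show that randomization beats the deterministic lower bound for every $\theta\ge1$.
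\end{abstract}

\section{Introduction}\label{sec1}

In multi-agent scheduling, several owners of jobs use the same machines, and each judges a schedule by its own jobs alone. The subject goes back to Baker and Smith \cite{BS} and Agnetis et al.\ \cite{AMPP}. In the \textbf{linear combination model}, the scheduler minimizes a weighted sum of the agents' criteria. When these criteria are makespans, the objective is also known as total weighted group completion time; see Lindermayr, Liu and Megow \cite{LLM} for offline and non-clairvoyant results.

This paper concerns the online problem $1\mid r_j,\text{ online}\mid C_{\max}^A+\theta C_{\max}^B$ with $\theta\ge1$. Ding and Sun \cite{DS} gave a $(2+\frac1\theta)$-competitive algorithm and a lower bound of $1+\frac{\theta}{1+\theta}$. Recently, Liu, Zhao and Lu \cite{LZL}, from whom we quote these results, matched the lower bound for $1\le\theta\le\frac{1+\sqrt5}{2}$. This work deals with deterministic algorithms. To our knowledge, randomized algorithms have not been considered for the problem.

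The effect of randomization is known for the classical problem $1\mid r_j,\text{ online}\mid\sum C_j$. Its optimal deterministic ratio is $2$ \cite{HV,PSW}. Its optimal randomized ratio is $\frac{e}{e-1}$: Chekuri et al.\ \cite{CMNS} attained this value by delaying each job for a random fraction of its length, and Stougie and Vestjens \cite{SV} proved the lower bound by letting short jobs arrive at a random time after a long one. Our work builds on both ideas. Two features of the two-agent problem require further arguments. First, the algorithm never learns that an agent has released its last job. Second, an offline schedule can use an agent's short jobs to fill the time before a long one, so the right delay for the long job depends on the short ones.

\medskip
\noindent\textbf{Our contribution.}
Let $\gamma(\theta)$ be the unique positive solution of
\begin{equation}\label{eq:gamma}
\gamma=\int_0^1\frac{\theta(1-q)}{1+(1+\theta)\gamma+(\theta-1)q}\,dq .
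\end{equation}
We prove the following results for randomized algorithms against an oblivious adversary.
\begin{itemize}
\item For every $\theta\ge1$, no algorithm has a competitive ratio below $1+\gamma(\theta)$.
\item For every $\theta\ge6$, there is an algorithm with ratio $1+\gamma(\theta)$, which is therefore \textbf{optimal}. It draws one random number and processes each agent's jobs in order of arrival.
\item For every $\theta\ge1$, there is an algorithm whose ratio is strictly below both $1+\frac{\theta}{1+\theta}$ and $\frac{e}{e-1}$. In particular, it improves on the ratio of \cite{LZL} throughout the range treated there.
\end{itemize}
We do not determine the optimal ratio for $1\le\theta<6$. Table~\ref{tab} lists some values.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccccc}
\hline
$\theta$ & $1$ & $2$ & $3$ & $6$ & $10$ & $\to\infty$\\
\hline
Deterministic lower bound \cite{DS} & 1.500 & 1.667 & 1.750 & 1.857 & 1.909 & 2\\
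Randomized upper bound & 1.485 & 1.502 & 1.502 & 1.502 & 1.531 & 1.582\\
Randomized lower bound & 1.309 & 1.399 & 1.444 & 1.502 & 1.531 & 1.582\\
\hline
\end{tabular}
\caption{Competitive ratios, rounded. The last two rows are proved in this paper.}\label{tab}
\end{table}

Section~\ref{sec2} states the problem and fixes notation. Section~\ref{sec3} describes the main algorithm, and Section~\ref{sec4} analyzes it. Section~\ref{sec5} proves the lower bound. Section~\ref{sec6} treats small weights, and Section~\ref{sec7} discusses what remains open.

\section{Problem formulation and definitions}\label{sec2}

\subsection{Problem formulation}

Agents $A$ and $B$ own disjoint, finite, nonempty sets of jobs, called $A$-jobs and $B$-jobs. Job $J_j$ has a length $p_j>0$ and a release date $r_j\ge0$. It becomes known, together with its length and owner, at time $r_j$. All jobs are processed on one machine without preemption. For a schedule $\sigma$, let $C^X_{\max}(\sigma)$ be the last completion time of a job of agent $X$, and let
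\[
Z(\sigma)=C^A_{\max}(\sigma)+\theta C^B_{\max}(\sigma).
\]
We write $\sigma$ for the online schedule and $\pi$ for an optimal offline schedule. A randomized algorithm is \textbf{$c$-competitive} if $\E Z(\sigma)\le c\,Z(\pi)$ for every instance fixed in advance.

\subsection{Definitions and Notations}

\begin{itemize}
\item $\rho=1/\theta$, $\gamma=\gamma(\theta)$ and $z^+=\max\{z,0\}$.
\item $P_X$ is the total length of the jobs of agent $X$, and $P_X(t)$ is the total length of those released by time $t$.
\item The \textbf{greedy schedule} of a set of jobs processes them in release order, each as early as possible. A \textbf{block} is a maximal set of jobs that it processes without idle time.
\item A time $x\ge0$ is a \textbf{break} of a schedule if no job starts before $x$ and completes after $x$.
\item $Q$ is a random variable uniform on $[0,1]$.
\end{itemize}

Suppose that a job of length $1$ starts at a random time $S\ge0$. For $z\ge0$, the expected time for which it blocks a job arriving at time $z$ is
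\begin{equation}\label{eq:psi}
\psi_S(z)=\E\bigl[(S+1-z)^+\ind_{\{S<z\}}\bigr]=\Pr(S<z)-\int_{z-1}^{z}\Pr(S\le t)\,dt .
\end{equation}
For $0\le q\le1$, define
\[
f(q)=q+\rho(1-q)+(1+\rho)\gamma,\qquad u(q)=\int_0^q\frac{dq'}{f(q')},\qquad U=u(Q),\qquad h=u(1).
\]
Equation \eqref{eq:gamma} reads $\gamma=\int_0^1(1-q)/f(q)\,dq$. Its right-hand side is positive and decreasing in $\gamma$, so the solution exists and is unique.

\begin{observation}\label{obs:U}
For every $\theta\ge1$ the following properties hold.
\begin{enumerate}[label=(\roman*)]
\item $\E U=\gamma$ and $h=1-\frac{2\rho\gamma}{1+\gamma+\rho\gamma}<1$.
\item $\psi_U(z)=\gamma z+\rho\bigl(\gamma z+\E\min\{U,z\}\bigr)$ for $0\le z\le h$.
\item $\gamma(\theta)$ is strictly increasing, $\gamma(1)=\frac{\sqrt5-1}{4}$, $\frac12<\gamma(6)<0.504$, and $\gamma(\theta)\to\frac1{e-1}$ as $\theta\to\infty$.
\end{enumerate}
\end{observation}

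\begin{proof}
Integration by parts gives $\E U=\int_0^1(1-q)u'(q)\,dq=\gamma$. On $[0,h]$ the distribution function $F=u^{-1}$ of $U$ satisfies $F'=f(F)=f(1)-(1-\rho)(1-F)$. Integrating yields $1=f(1)h-(1-\rho)\gamma$, which proves (i). By \eqref{eq:psi},
\begin{equation}\label{eq:psiprime}
\psi_U'=F'-F=\gamma+\rho(\gamma+1-F)\le f(0)\qquad\text{on }[0,h],
\end{equation}
and (ii) follows.

The right-hand side of \eqref{eq:gamma} is strictly decreasing in $\rho$, so $\gamma(\theta)$ is strictly increasing. For $\rho=1$ the equation is $2\gamma(1+2\gamma)=1$, and for $\rho=0$ it reduces to $\ln(1+1/\gamma)=1$. For $\rho=\frac16$ and $\gamma=\frac12$ its right-hand side equals $\frac65\bigl(\frac{19}{10}\ln\frac{19}{9}-1\bigr)=0.5036\ldots$, which gives the bounds on $\gamma(6)$.
\end{proof}

\section{An online algorithm}\label{sec3}

We now present \textbf{RDA} (Random Delay Algorithm) for $\theta\ge6$. If $\theta<6$, it is run as though $\theta$ were $6$.

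RDA never delays a $B$-job voluntarily. The $A$-jobs are scheduled by Procedure~A, which works on a separate clock that stops whenever the greedy schedule of the $B$-jobs is busy. The procedure follows the greedy schedule of its own input with a random delay.

A job that is alone in its block is delayed by $U$ times its length. As other jobs join the block, the delay moves toward a second, larger random variable $V=v(Q)$, where
\[
q_0=\frac{e-1}{2},\qquad
v(q)=\begin{cases}\ln(1+2q),&0\le q\le q_0,\\ q/q_0,&q_0\le q\le1.\end{cases}
\]
The distribution of $V$ is a variant of the exponential density of Chekuri et al.\ \cite{CMNS}.

Fix a block of the procedure's input and a time $t$ not earlier than the start of that block. Among the jobs of the block released by time $t$, call the first longest one the \textbf{leader}, and let $m$ be its length. Let $sm$ and $wm$ be the total lengths of those of these jobs that precede and follow the leader. The \textbf{delay} of the block is
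\begin{equation}\label{eq:Phi}
\Phi(t,q)=
\begin{cases}
m\min\{u(q)+\frac w3,\ v(q)\}, & \text{if } s+w\le\frac13\text{ and }\int_q^1u(q')\,dq'\ge(1+\gamma)s+\frac w3,\\[4pt]
m\,v(q), & \text{otherwise.}
\end{cases}
\end{equation}
The term $w/3$ guards against an offline schedule that runs the later short jobs before the leader. The integral condition guards against one that runs the leader first.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{RDA (Random Delay Algorithm)}
\begin{algorithmic}[1]
\State Draw $Q$ uniformly from $[0,1]$.
\State Simulate the greedy schedule of the $B$-jobs alone. Let $\tau(t)$ be its idle time in $[0,t]$.
\State Pass each $A$-job released at time $r$ to \textbf{Procedure A}, with release date $\tau(r)$.
\State If Procedure A starts $J_j$ at time $S_j$, start $J_j$ at time $t_j=\max\{t:\tau(t)=S_j\}$.
\State Whenever the machine is free and a $B$-job is waiting, start the oldest such job.
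\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\floatname{algorithm}{Procedure}
\renewcommand{\thealgorithm}{}
\caption{A}
\begin{algorithmic}[1]
\Require The value $q$ of $Q$; jobs $J_1,\dots,J_n$ arriving in this order
\For{$j=1,\dots,n$}
\State Let $a_j$ be the start time of $J_j$ in the greedy schedule, and $\Phi$ the delay of its block.
\State The \emph{planned start} of $J_j$ is $\hat S_j(q)=\min\{t\ge a_j: t\ge a_j+\Phi(t,q)\}$.
\State Start $J_j$ at time $S_j=\max\{\hat S_j(q),\,S_{j-1}+p_{j-1}\}$, where $S_0=p_0=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

The minimum defining $\hat S_j(q)$ exists because $\Phi(\cdot,q)$ is a right-continuous step function.

\begin{observation}\label{obs:feasible}
RDA is an online algorithm and produces a feasible schedule. Let $W_B(t)$ be the unfinished released work at time $t$ in the greedy schedule of the $B$-jobs. If $J_j$ is the last $A$-job started before $t$, then the unfinished work of $J_j$ and of the released $B$-jobs in $\sigma$ at time $t$ is
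\begin{equation}\label{eq:backlog}
W_B(t)+(S_j+p_j-\tau(t))^+ .
\end{equation}
\end{observation}

\begin{proof}
We have $W_B(t)=0$ exactly when $t$ is the last time with clock value $\tau(t)$. At such a time, every $A$-job with release date $r$ and $\tau(r)\le\tau(t)$ has been released. Hence the algorithm can decide at time $t$ whether $t=t_j$, and $J_j$ is released by time $t_j$.

Until $t_1$, the schedule $\sigma$ coincides with the greedy schedule of the $B$-jobs. Suppose that the machine is free at $t_j$ and no $B$-job is waiting. From $t_j$ to $t_{j+1}$, the unfinished work and the expression \eqref{eq:backlog} both start at $p_j$, jump by the same amounts, and decrease at rate $1$ while positive. They are therefore equal. Since $S_{j+1}\ge S_j+p_j$, both vanish at $t_{j+1}$, and the claim follows by induction.
\end{proof}

\section{Competitive Analysis}\label{sec4}

In Lemmas~\ref{lem:V}--\ref{lem:core} we assume $\theta\ge6$, so that $\rho\le\frac16$ and $\gamma>\frac12$. We first compare the two delay distributions.

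\begin{lemma}\label{lem:V}
The following properties hold.
\begin{enumerate}[label=(\roman*)]
\item $\psi_V(z)\le\frac12\min\{z,1\}$ for all $z\ge0$.
\item $u'(q)\le v'(q)\le3u'(q)$ for $q\ne q_0$. Moreover, $\gamma\le\E V<\frac23$ and $f(0)\le\frac32\gamma$.
\item $\int_q^1v\le\frac43\int_q^1u$ for all $q\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The distribution function $G$ of $V$ equals $(e^z-1)/2$ on $[0,1]$ and $q_0z$ on $[1,1/q_0]$. By \eqref{eq:psi}, $\psi_V(z)=z/2$ on $[0,1]$. On $(1,1/q_0)$ we have $\psi_V'(z)=G(z-1)-q_0(z-1)\le0$, because $G$ is convex on $[0,1]$. Beyond $1/q_0$ we have $\psi_V'(z)=G(z-1)-1\le0$.

(ii) The function $1/v'$ equals $q+\frac12$ for $q<q_0$ and $q_0$ for $q>q_0$. Thus $1/v'\le q+\gamma\le f=1/u'$. It follows that $u\le v$ and
\[
\gamma\le\E V=\frac12+\frac{1-q_0^2}{2q_0}=0.652\ldots<\frac23 .
\]
Consequently $f(q)\le q+\frac16+\frac79<q+1\le3/v'(q)$. Finally, $f(0)=\gamma+\rho(1+\gamma)\le\frac32\gamma$, since $1+\gamma\le3\gamma$.

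(iii) Let $\Delta=\frac43u-v$. On $[0,q_0)$ the sign of $\Delta'$ is that of the increasing function $4(q+\frac12)-3f(q)$, and $\Delta(0)=0$. By Observation~\ref{obs:U}(i) and $\gamma<\frac23$, we have $h\ge\frac78$. Since $u$ is concave, $u(q)\ge\frac78q$, and so $\Delta(q)\ge(\frac76-\frac1{q_0})q\ge0$ on $[q_0,1]$. Hence $\Delta$ is nonpositive on an initial part of $[0,1]$ and nonnegative on the rest. As $\int_0^1\Delta=\frac43\gamma-\E V>0$, we obtain $\int_q^1\Delta\ge0$ for every $q$.
\end{proof}

\begin{lemma}\label{lem:Phi}
The delay of each block has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $m\,u(q)\le\Phi(t,q)\le m\,v(q)$, and $\Phi(t,q)-m\,u(q)$ is nondecreasing in $q$.
\item $\Phi(t,q)$ is nondecreasing in $t$.
\item $\E\Phi(t,Q)\le\gamma m(1+s+w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $v-u$ is nonnegative and nondecreasing, and the first line of \eqref{eq:Phi} applies on an initial interval of values of $q$. This proves (i).

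For (ii), add the jobs one at a time. If the leader does not change, then only $w$ grows, and $\Phi$ cannot decrease. Suppose that the new job, of length $m'>m$, becomes the leader. If the second line of \eqref{eq:Phi} now applies, the new delay is $m'v(q)\ge m\,v(q)$. If the first line applies, then $m'\ge3m$, and the new delay is at least $3m\,u(q)\ge m\,v(q)$. The old delay was at most $m\,v(q)$.

For (iii), if $s+w>\frac13$, then $\E\Phi<\frac23m\le\gamma m(1+s+w)$. Otherwise put $\delta=(1+\gamma)s+\frac w3$. Since $\delta\le3\gamma(s+w)\le\gamma$, there is a $q_1$ with $\int_{q_1}^1u=\delta$. The first line of \eqref{eq:Phi} applies for $q\le q_1$. By Lemma~\ref{lem:V}(iii),
\[
\frac{\E\Phi}{m}\le\gamma+\frac w3+\int_{q_1}^1(v-u)\le\gamma+\frac{1+\gamma}{3}\,s+\frac49\,w\le\gamma(1+s+w).\qedhere
\]
\end{proof}

By parts (i) and (ii), $\hat S_j(q)$ is nondecreasing in $q$ and satisfies
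\begin{equation}\label{eq:fix}
\hat S_j(q)=a_j+\Phi(\hat S_j(q),q).
\end{equation}
For consecutive jobs of one block, the definition gives $\hat S_{j+1}\ge\hat S_j$, and then \eqref{eq:fix} gives
\begin{equation}\label{eq:consec}
\hat S_{j+1}(q)\ge\hat S_j(q)+p_j .
\end{equation}

The next two lemmas concern Procedure~A alone, and all times in them refer to its clock. Fix a feasible schedule $\pi'$ of its input, with makespan $y$, and a break $x$ of $\pi'$. For the $i$th block we use the following notation.
\begin{itemize}
\item $T_i$ is its start time in the greedy schedule, and $P_i$ is its total length. No job of this block or a later one is released before $T_i$.
\item $\Lambda_i$ is the final value of $\Phi(t,Q)$. By Lemma~\ref{lem:Phi}(iii), $\E\Lambda_i\le\gamma P_i$.
\item $I_i=y-T_i-\sum_{l\ge i}P_l\ge0$ is the amount of time in $[T_i,y]$ during which $\pi'$ processes no job of this block or a later one.
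\end{itemize}
Let $\hat R_j(q)=(\hat S_j(q)+p_j-x)^+\ind_{\{\hat S_j(q)<x\}}$ be the time for which $J_j$, if started as planned, blocks a job arriving at $x$.

\begin{lemma}\label{lem:job}
Let $J_j$ belong to the $i$th block, with $a_j<x$. Then
\[
\E\hat R_j(Q)\le\gamma\min\{p_j,x-a_j\}+\ind_{\{x<T_i+p_j\}}\,\rho\bigl(\gamma I_i+\E\min\{\Lambda_i,I_i\}\bigr).
\]
\end{lemma}

\begin{proof}
Shift and scale time so that $T_i=0$ and $p_j=1$. The values $q$ with $\hat S_j(q)<x$ form an initial interval. It therefore suffices to fix one such $q$ and to prove the stated bound for $H=\int_0^q\hat R_j(q')\,dq'$.

Put $t=\hat S_j(q)<x$, and let the leader and $m,s,w$ refer to time $t$. Job $J_j$ is released by then, so $m\ge1$. For $q'\le q$ we have $\hat S_j(q')\le t$. Hence \eqref{eq:fix} and Lemma~\ref{lem:Phi}(ii) give
\begin{equation}\label{eq:freeze}
\hat S_j(q')\le a_j+\Phi(t,q'),\qquad \hat R_j(q')\le\bigl(1-\Phi(t,q)+\Phi(t,q')\bigr)^+ .
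\end{equation}
We distinguish two cases.

\begin{description}
\item[Case 1.] $\Phi(t,q)=m\,v(q)$, or $J_j$ is not the leader.

We claim that $\Phi(t,q)-\Phi(t,q')\ge v(q)-v(q')$ for $q'\le q$. If $\Phi(t,q)=m\,v(q)$, this follows from $\Phi(t,q')\le m\,v(q')$. Otherwise $s+w\le\frac13$ and $J_j$ is not the leader, so $m\ge3$. The claim then follows from Lemma~\ref{lem:Phi}(i) and $v'\le3u'$.

Taking $q'=0$ shows that $x-a_j>\Phi(t,q)\ge v(q)$. By \eqref{eq:freeze} and Lemma~\ref{lem:V}(i),
\[
H\le\psi_V(v(q))\le\gamma\min\{1,x-a_j\}.
\]

\item[Case 2.] $J_j$ is the leader and $\Phi(t,q)<m\,v(q)$.

Here $m=1$, $a_j=s$, and the first line of \eqref{eq:Phi} applies to every $q'\le q$. Thus $\Phi(t,q')\le u(q')+\frac w3$, with equality at $q'=q$.

\textbf{Case 2.1:} $x\ge1$. Then $\hat R_j(q')\le\hat S_j(q')\le s+\frac w3+u(q')$. The integral condition in \eqref{eq:Phi} yields
\[
H\le s+\frac w3+\gamma-\int_q^1u\le\gamma(1-s)\le\gamma\min\{1,x-a_j\}.
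\]

\textbf{Case 2.2:} $x<1$. Put $z=t-s=u(q)+\frac w3$ and $z_0=(z-w)^+$. Since $z-z_0\le w$, we have $0\le u(q)-z_0\le\frac23(z-z_0)$. By \eqref{eq:psiprime} and Lemma~\ref{lem:V}(ii), $\psi_U'\le\frac32\gamma$. Together with \eqref{eq:freeze} and Observation~\ref{obs:U}(ii), this gives
\[
H\le\psi_U(u(q))\le\psi_U(z_0)+\gamma(z-z_0)=\gamma z+\rho\bigl(\gamma z_0+\E\min\{U,z_0\}\bigr).
\]
We have $z\le x-a_j<1$ and $U\le\Lambda_i$, so it remains to show that $z_0\le I_i$. Since $x<1$ is a break, $\pi'$ does not start $J_j$ before $x$. The other jobs of the block released by time $t$ have total length $s+w$, and later blocks are released after time $1$. As $t<1\le y$, it follows that $I_i\ge(t-s-w)^+=z_0$.
\end{description}
This completes the proof.
\end{proof}

Let $C=S_n+p_n$ be the makespan of Procedure~A. Let $R=\sum_j(S_j+p_j-x)^+\ind_{\{S_j<x\}}$ be the remaining length of the job that it has in progress at time $x$, if any. The next lemma shows that the extra term in Lemma~\ref{lem:job} is recovered from the makespan.

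\begin{lemma}\label{lem:core}
$\E(C-y)\le\gamma y$ and $\E R+\rho\,\E(C-y)\le\gamma(x+\rho y)$.
\end{lemma}

\begin{proof}
By the definition of the procedure,
\begin{equation}\label{eq:unroll}
S_j=\max_{k\le j}\bigl(\hat S_k+p_k+\dots+p_{j-1}\bigr).
\end{equation}
Since $\hat S_k\le a_k+\Lambda_l$ for $J_k$ in the $l$th block, we get $C-y\le\max_l(\Lambda_l-I_l)$. Hence $C-y\le\sum_l\Lambda_l-\min\{\Lambda_i,I_i\}$ for every $i$. Also $\sum_lP_l\le y-I_i$, because $T_i\ge\sum_{l<i}P_l$. Therefore
\begin{equation}\label{eq:Cbound}
\E(C-y)\le\gamma y-\bigl(\gamma I_i+\E\min\{\Lambda_i,I_i\}\bigr).
\end{equation}
This proves the first inequality. It also proves the second when $x<T_1$, since then $R=0$.

Otherwise let $i$ be the last index with $T_i\le x$, and put $D=\sum_{l<i}\Lambda_l$. Then $\E D\le\gamma T_i$. By \eqref{eq:consec} and \eqref{eq:unroll}, the earlier blocks are complete by time $T_i+D$, and every job of the $i$th block satisfies $\hat S_j\le S_j\le\hat S_j+D$. Later blocks start after $x$. Thus $R\le D+\sum_j\hat R_j$, where the sum is over the jobs of the $i$th block with $a_j<x$.

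For these jobs, $\sum_j\min\{p_j,x-a_j\}\le x-T_i$. At most one of them has $x<T_i+p_j$, because such a job is in progress at time $x$ in the greedy schedule. Lemma~\ref{lem:job} now gives
\[
\E R\le\gamma x+\rho\bigl(\gamma I_i+\E\min\{\Lambda_i,I_i\}\bigr).
\]
Adding $\rho$ times \eqref{eq:Cbound} completes the proof.
\end{proof}

We now return to the two-agent instance.

\begin{theorem}\label{thm:upper}
For $\theta\ge6$, RDA is $(1+\gamma(\theta))$-competitive. For $1\le\theta<6$, it is $\bigl(1+\max\{\gamma(6),1/\theta\}\bigr)$-competitive.
\end{theorem}

\begin{proof}
Obtain $\pi'$ from $\pi$ by cutting out the intervals in which $B$-jobs are processed. By any time $t$, the schedule $\pi$ has done no more $B$-work than the greedy schedule of the $B$-jobs. So an $A$-job that starts at $t$ in $\pi$ starts no earlier than $\tau(t)$ in $\pi'$. Hence $\pi'$ is feasible for the input of Procedure~A. Its makespan $y$ is at most $C^A_{\max}(\pi)$, and $x=C^B_{\max}(\pi)-P_B$ is one of its breaks.

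Since $t_n\le S_n+P_B$, we have $C^A_{\max}(\sigma)\le C+P_B$. At time $t=C^B_{\max}(\pi)$, all $B$-jobs have been released, $W_B(t)=0$ and $\tau(t)=x$. By Observation~\ref{obs:feasible}, the unfinished work of the $B$-jobs and of the $A$-jobs started before $t$ equals $R$. No further $A$-job starts until this work is done, so $C^B_{\max}(\sigma)\le C^B_{\max}(\pi)+R$. Consequently,
\[
\rho\bigl(Z(\sigma)-Z(\pi)\bigr)\le R+\rho(C-y)+\rho P_B .
\]

Put $g=\gamma(\max\{\theta,6\})$. Lemma~\ref{lem:core} gives $\E R+\rho\,\E(C-y)\le g(x+\rho y)$. For $\theta<6$, this is obtained by applying the lemma with weight $6$ and adding $\rho-\frac16$ times its first inequality to its second. Therefore
\[
\rho\bigl(\E Z(\sigma)-Z(\pi)\bigr)\le\max\{g,\rho\}\,(x+P_B+\rho y)\le\max\{g,\rho\}\,\rho Z(\pi).
\]
For $\theta\ge6$ we have $\rho<g$, and the theorem follows.
\end{proof}

\section{A lower bound}\label{sec5}

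As in \cite{SV}, we use a random instance in which a long job may block short ones, and we apply Yao's principle \cite{Yao}. Two further ingredients are needed. The $B$-jobs arrive as a Poisson process, so past arrivals reveal nothing about future ones. A short $A$-job arrives at the end, so the algorithm gains nothing by completing the long job before the offline schedule does.

\begin{theorem}\label{thm:lower}
For every $\theta\ge1$, no randomized online algorithm has a competitive ratio below $1+\gamma(\theta)$. In particular, RDA is optimal for $\theta\ge6$.
\end{theorem}

\begin{proof}
Let $K$ solve $K'=1-(1-\rho)K$ with $K(h)=1$. While $0\le K\le1$, we have $0<K'\le1$. Since $h<1$, the function $K$ is increasing and positive on $[0,h]$. Take a Poisson process on $(0,h]$ with intensity $K'/K$. It has no point in $(t,h]$ with probability $K(t)$, and its number of points has finite mean. Let $x$ be its last point, with $x=0$ if there is none.

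For $\varepsilon>0$, release the following jobs:
\begin{itemize}
\item an $A$-job of length $1$ at time $0$;
\item a $B$-job of length $\varepsilon$ at time $0$ and at each point of the process;
\item an $A$-job of length $\varepsilon$ at time $x+1$.
\end{itemize}
Put $b(x)=\rho(1+x)+x$. Processing all $B$-jobs first shows that $\rho\,\E Z(\pi)\le\E b(x)+O(\varepsilon)$.

Consider any online algorithm, and let $S$ be the minimum of $h$ and the start time of the long job. The last $A$-job arrives after time $h$. Hence, given the algorithm's random choices, $S$ is a stopping time of the Poisson process. We have $C^A_{\max}(\sigma)\ge1+\max\{S,x\}$ and $C^B_{\max}(\sigma)\ge x$. If $S<x$, the long job is in progress at time $x$, and so $C^B_{\max}(\sigma)\ge S+1$. Thus
\[
\rho Z(\sigma)\ge\rho+x+k(S,x),\qquad
k(t,x)=\begin{cases}\rho t,&x\le t,\\ t+1-(1-\rho)x,&x>t.\end{cases}
\]
The value $k(t,x)$ depends only on $t$ and on the points after $t$. By the strong Markov property, $\E k(S,x)=\E\varphi(S)$, where
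\[
\varphi(t)=\rho tK(t)+\int_t^h\bigl(t+1-(1-\rho)z\bigr)K'(z)\,dz .
\]
Differentiation gives $\varphi'=1-(1-\rho)K-K'=0$. So $\E k(S,x)$ is the same for all stopping times with values in $[0,h]$, and we may evaluate it at $S=U$, chosen independently of the process. For fixed $x$, Observation~\ref{obs:U} gives
\[
\rho+x+\E k(U,x)=b(x)+\psi_U(x)+\rho\,\E(U-x)^+=(1+\gamma)\,b(x).
\]
It follows that $\rho\,\E Z(\sigma)\ge(1+\gamma)\E b(x)$. A $c$-competitive algorithm therefore satisfies $(1+\gamma)\E b(x)\le c\,(\E b(x)+O(\varepsilon))$. Letting $\varepsilon\to0$ yields $c\ge1+\gamma$.
\end{proof}

\section{An online algorithm for small weights}\label{sec6}

Theorem~\ref{thm:upper} beats the deterministic lower bound when $\theta>\frac{1+\sqrt5}{2}$. For smaller weights, we let the priority depend on the two workloads, as Liu, Zhao and Lu \cite{LZL} do. We combine this with list scheduling by $\alpha$-points \cite{PSW,CMNS}. The parameters are a number $\lambda\in[1,2]$ and a random variable $\alpha$ with values in $[0,1)$.

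\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{RBA (Randomized Balancing Algorithm)}
\begin{algorithmic}[1]
\State Draw $\alpha$. Simulate a preemptive schedule $\omega$ without unnecessary idle time that processes each agent's jobs in release order. An agent is \emph{active} if it has an unfinished released job in $\omega$. If both are active, $\omega$ serves $B$ when $P_B(t)\le\lambda P_A(t)$ and serves $A$ otherwise.
\State A job becomes \emph{ready} at the first time $t$ such that $\omega$ processes it immediately after $t$, and either both agents are active or at least an $\alpha$-fraction of the job has been processed.
\State Process the jobs without preemption in order of their ready times, each as soon as it is ready and the machine is free.
\end{algorithmic}
\end{algorithm}

The schedule $\omega$ does not depend on $\alpha$. Call the amount of a job that $\omega$ processes before the job is ready its \textbf{head}. The head of $J_j$ is at most $\alpha p_j$, and it is processed while the other agent is inactive.

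\begin{observation}\label{obs:list}
Suppose that some job is ready before time $c$, and let $N$ be the work that remains at time $c$ in $\omega$ on all such jobs. Then $\sigma$ completes these jobs by time $c+N+L$, where $L$ is the largest of their heads.
\end{observation}

\begin{proof}
Take the last of these jobs that $\sigma$ starts exactly at its ready time, say $t$. From time $t$, the schedule $\sigma$ runs the jobs with ready times in $[t,c)$ without idle time. Their total length is at most $c-t+N$ plus the work that $\omega$ does on them before $t$. At most one of them is started by $\omega$ before $t$. Indeed, two such jobs would be unfinished at $t$ and would belong to different agents, so the one started later would have been ready at once. The work done before $t$ is therefore at most $L$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\mu=\E\alpha$ and $\nu=\sup_{0\le z\le1}(1-z)\Pr(\alpha\le z)$. Suppose that $g\ge\frac{\theta-1}{2}$ and
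\begin{align}
g-\mu&\ge\max\Bigl\{\frac{\lambda(1-\mu\theta)}{1+\theta+\lambda\theta},\ \frac{\theta-\mu}{1+\lambda+\lambda\theta},\ \frac{\nu\theta}{1+\theta}\Bigr\},\label{eq:condA}\\
g-\mu&\ge\theta\psi_\alpha(z)-g(1+\theta)z\qquad\text{for }0<z\le1.\label{eq:condB}
\end{align}
Then RBA is $(1+g)$-competitive.
\end{lemma}

\begin{proof}
Name the agents $X$ and $Y$ so that $x=C^X_{\max}(\pi)\le y=C^Y_{\max}(\pi)$. Put $\theta_A=1$, $\theta_B=\theta$, $\lambda_A=\lambda$ and $\lambda_B=1/\lambda$. Let $c$ be the time at which $\omega$ completes the last job of $X$, and let $N$ and $L$ be as in Observation~\ref{obs:list}. Let $L'$ be the largest head of any job. The makespan of $\omega$ is at most $y$, so the observation gives
\begin{equation}\label{eq:regret}
Z(\sigma)-Z(\pi)\le\theta_X(c-x+N+L)+\theta_YL'.
\end{equation}

Let $[t_0,c)$ be the last maximal interval in which $X$ is active, and let $P'$ be the total length of its jobs released in this interval. Then $x\ge t_0+P'$. Thus $c-x$ is at most the $Y$-work done by $\omega$ in $[t_0,c)$. Let $J_k$ be the last $Y$-job that $\omega$ starts before $c$, if there is one. Only $J_k$ can contribute to $N$.

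\begin{description}
\item[Case 1.] $\omega$ processes $J_k$ at some time when $X$ is active.

Let $D$ be the total length of the $Y$-jobs up to and including $J_k$. By the priority rule, $D\le\lambda_XP_X\le2P_X$. Let $W$ be the $Y$-work done before $c$ while $X$ is inactive. Then $t_0\ge P_X-P'+W$, and hence
\[
x\ge P_X+W,\qquad c-x+N\le D-W.
\]
The $Y$-jobs up to $J_k$ are ready before $c$, so their heads are at most $\min\{W,\alpha D\}$. Every other job has length at most $y-D$. Therefore
\[
L\le\max\{\alpha P_X,W\},\qquad L'\le\alpha(y-D)+\eta,\qquad\text{where }\eta=(\min\{W,\alpha D\}-\alpha P_X)^+ .
\]
Since $D\le2P_X$, we have $\eta\le\min\{\alpha P_X,W/2\}$. In particular, $L-W\le\alpha P_X-\eta$ and $(\theta_Y-\theta_X)\eta\le\frac{\theta-1}{2}W\le g\theta_XW$. Now \eqref{eq:regret} gives
\[
\E Z(\sigma)-Z(\pi)\le\mu(\theta_XP_X+\theta_Yy)+(\theta_X-\mu\theta_Y)D+g\theta_XW .
\]
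From $y\ge P_X+D$ we get $\theta_XP_X+\theta_Yy\ge\bigl(\frac{1+\theta}{\lambda_X}+\theta_Y\bigr)D$. By \eqref{eq:condA}, the middle term above is thus at most $(g-\mu)(\theta_XP_X+\theta_Yy)$. The total is at most $gZ(\pi)$.

\item[Case 2.] Case 1 does not apply.

Then $\omega$ does no $Y$-work in $[t_0,c)$, so $c\le x$. If $J_k$ exists, let $z$ be the amount of it that $\omega$ has processed by time $c$. It is ready before $c$ only if $\alpha p_k<z$.

\textbf{Case 2.1:} $J_k$ does not exist, or $p_k\le x$. Every job that $\omega$ starts before $c$ has length at most $x$. Hence $L\le\alpha x$ and $\E N\le\nu x$, while $L'\le\alpha y$. Since $(1+\theta)x\le Z(\pi)$, inequalities \eqref{eq:regret} and \eqref{eq:condA} give
\[
\E Z(\sigma)-Z(\pi)\le\mu Z(\pi)+\theta\nu x\le gZ(\pi).
\]

\textbf{Case 2.2:} $p_k>x$. Scale time so that $p_k=1$. The longest job is longer than $x$, so $\pi$ starts it at or after $x$. Thus $y\ge x+1$ and $L'\le\alpha(y-x)$. The jobs other than $J_k$ that $\omega$ starts before $c$ have total length at most $x-z$. Hence
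\[
N+L\le\alpha(x-z)+(\alpha+1-z)\ind_{\{\alpha<z\}} .
\]
Condition \eqref{eq:condB} and $g\ge\mu$ imply $\theta_X\psi_\alpha(z)+\mu\theta_Y\le g\theta_Y+g(1+\theta)z$ for either choice of $X$. By \eqref{eq:regret},
\begin{align*}
\E Z(\sigma)-Z(\pi)&\le\mu\theta_X(x-z)+\mu\theta_Y(y-x-1)+\theta_X\psi_\alpha(z)+\mu\theta_Y\\
&\le g\theta_Xx+g\theta_Y(y-x+z)\le gZ(\pi).
\end{align*}
\end{description}
This completes the proof.
\end{proof}

\begin{theorem}\label{thm:all}
With suitable parameters, RBA is $\bigl(1+0.97\frac{\theta}{1+\theta}\bigr)$-competitive for $1\le\theta\le\frac75$ and $1.58$-competitive for $\frac75\le\theta\le\frac74$. For every $\theta\ge1$, one of RDA and RBA has a competitive ratio strictly below $\min\bigl\{1+\frac{\theta}{1+\theta},\frac{e}{e-1}\bigr\}$.
\end{theorem}

\begin{proof}
We verify the conditions of Lemma~\ref{lem:small}. In both ranges $g\ge\frac{\theta-1}{2}$ will be clear. Since $\psi_\alpha$ decreases to the right of the support of $\alpha$, it suffices to check \eqref{eq:condB} on that support.

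For $1\le\theta\le\frac75$, take $\lambda=1$ and $g=0.97\frac{\theta}{1+\theta}\ge0.485$. Let $\alpha$ be $0$ with probability $\frac15$ and uniform on $[0,\frac12]$ otherwise. Then $\mu=\frac15$, $\nu=\frac{81}{160}$, and $\psi_\alpha(z)=\frac15(1+7z-4z^2)$ on $(0,\frac12]$. The first term in \eqref{eq:condA} is at most $\frac4{15}<g-\mu$. The bound on the second term is equivalent to $23\theta^2-54\theta+20\le0$, which holds at both endpoints. The bound on the third follows from $(0.97-\nu)/2>\mu$. Finally, $\psi_\alpha(z)-0.97z<0.258$, so \eqref{eq:condB} follows from $0.258\,\theta+0.2\le g$. This holds at both endpoints, and $g$ is concave in $\theta$.

For $\frac75\le\theta\le\frac74$, take $\lambda=2$ and $g=0.58$, and let $\alpha$ be uniform on $[0,\frac23]$. Then $\mu=\frac13$, $\nu=\frac38$, $g-\mu>0.246$, and $\psi_\alpha(z)=\frac32z-\frac34z^2$ on $[0,\frac23]$. The three terms in \eqref{eq:condA} are below $0.21$, $0.22$ and $0.24$. The right-hand side of \eqref{eq:condB} is at most $(0.92\,\theta-0.58)^2/(3\theta)<0.21$.

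For the last statement, note that $0.58<\frac1{e-1}$ and that $0.58<\frac7{12}\le\frac{\theta}{1+\theta}$ for $\theta\ge\frac75$. This settles $\theta\le\frac74$. For $\theta\ge\frac74$, Theorem~\ref{thm:upper} and Observation~\ref{obs:U}(iii) show that the ratio of RDA is below $\frac{e}{e-1}$, which is less than $1+\frac{\theta}{1+\theta}$.
\end{proof}

\section{Conclusions}\label{sec7}

For $\theta\ge6$, the optimal randomized competitive ratio of $1\mid r_j,\text{ online}\mid C^A_{\max}+\theta C^B_{\max}$ against an oblivious adversary is $1+\gamma(\theta)$, with $\gamma(\theta)$ given by \eqref{eq:gamma}. For every $\theta\ge1$, this quantity is a lower bound, and randomized algorithms are strictly better than deterministic ones.

The exact ratio for $1\le\theta<6$ remains open, and we have not optimized the constants in Theorem~\ref{thm:all}. The condition $\theta\ge6$ enters only through the analysis of Procedure~A. The step from Lemma~\ref{lem:core} to the ratio $1+\gamma(\theta)$ needs just $\theta\gamma(\theta)\ge1$, which holds from about $\theta=2.4$ on. A procedure satisfying Lemma~\ref{lem:core} for these weights would therefore extend the optimality result to them. For $\theta=1$, the question is whether the ratio $\frac{3+\sqrt5}{4}$ can be attained.

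\begin{thebibliography}{10}

\bibitem{AMPP}
A.~Agnetis, P.~B. Mirchandani, D.~Pacciarelli and A.~Pacifici.
Scheduling problems with two competing agents.
\emph{Operations Research} 52 (2004), 229--242.

\bibitem{BS}
K.~R. Baker and J.~C. Smith.
A multiple-criterion model for machine scheduling.
\emph{Journal of Scheduling} 6 (2003), 7--16.

\bibitem{CMNS}
C.~Chekuri, R.~Motwani, B.~Natarajan and C.~Stein.
Approximation techniques for average completion time scheduling.
\emph{SIAM Journal on Computing} 31 (2001), 146--166.

\bibitem{DS}
G.~Ding and S.~Sun.
Single-machine scheduling problems with two agents competing for makespan.
In \emph{Life System Modeling and Intelligent Computing}, Springer, 2010.

\bibitem{HV}
J.~A. Hoogeveen and A.~P.~A. Vestjens.
Optimal on-line algorithms for single-machine scheduling.
In \emph{Proceedings of IPCO}, 1996, 404--414.

\bibitem{LLM}
A.~Lindermayr, Z.~Liu and N.~Megow.
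Polytope scheduling with groups: unified models and optimal guarantees.
arXiv:2501.17682, 2025.

\bibitem{LZL}
P.~Liu, K.~Zhao and X.~Lu.
An optimal online algorithm for single-machine scheduling with two agents.
arXiv:2611.21184, 2026.

\bibitem{PSW}
C.~Phillips, C.~Stein and J.~Wein.
Minimizing average completion time in the presence of release dates.
\emph{Mathematical Programming} 82 (1998), 199--223.

\bibitem{SV}
L.~Stougie and A.~P.~A. Vestjens.
Randomized algorithms for on-line scheduling problems: how low can't you go?
\emph{Operations Research Letters} 30 (2002), 89--96.

\bibitem{Yao}
A.~C.-C. Yao.
Probabilistic computations: toward a unified measure of complexity.
In \emph{Proceedings of FOCS}, 1977, 222--227.

\end{thebibliography}

\end{document}
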